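# Sample Cost of Splitting ℓp-MKL into Single Kernel Problems and its Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a dense truth, the minimax rate of ℓp multiple kernel learning (MKL) with $M$ kernels is that of $M$ single kernel problems. We ask whether the data themselves can be converted: how many noisy observations of $f_1+\dots+f_M$ are needed to generate $M$ independent samples of size $n$, one from each $f_m$? We answer this for independent inputs and spectral decay coefficient $s<1/2$. Let $D/n$ be the minimax rate on the ℓp-mixed-norm ball. If $D\ll n^{2/3}$, then $n$ observations suffice. For larger $D$, up to $n$ divided by a power of $\log n$, the number of additional observations needed is of exact order $D$. We also show that the opposite conversion can require polynomially more than $n$ observations of every component.

## 1 Introduction

Multiple kernel learning (Lanckriet et al., 2004) fits a sum $f=\sum_{m=1}^M f_m$ whose components belong to $M$ reproducing kernel Hilbert spaces (RKHSs). For ℓp-mixed-norm regularization, fast rates were obtained by Suzuki (2011) and Kloft and Blanchard (2012). Suzuki identified the minimax rate on the mixed-norm ball of radius $R$ as

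$$
n^{-\frac1{1+s}}M^{1-\frac{2s}{p(1+s)}}R^{\frac{2s}{1+s}}=:\frac Dn, \tag{1}
$$

where $s$ describes the decay of the kernel eigenvalues. When every component has unit norm, (1) is $M$ times the single kernel rate. Suzuki interpreted this as saying that a dense MKL problem is as hard as $M$ single kernel problems.

This compares two quite different data sets through one loss function. The first has $n$ responses, in which all components are added together. The second has $nM$ independent responses, each involving one component. We ask whether the second can be *generated* from the first without knowing $f$, and at what cost in observations. Such a conversion transfers every procedure with a bounded loss. This includes simultaneous tests and confidence statements that rely on independence across components.

Existing results give conversions in regimes where both problems are asymptotically equivalent to one Gaussian model. Brown and Low (1996) and Reiß (2008) treated a single regression function. Jirak, Meister and Rohde (2026) treated additive models whose number of components grows like a small power of $n$. Our interest is in large $M$, where the two problems are not equivalent. Following Le Cam (1974) and Mammen (1986), we measure information in additional observations.

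We prove three statements.

- If $D\ll n^{2/3}$, then $n$ observations of the sum generate all $M$ samples. If $k\gg D$, then $n+k$ observations do so, even when $D$ is within a polylogarithmic factor of $n$.
- If $D\gg n^{2/3}$ and $k\ll D$, then $n+k$ observations do not.
- If $D\gg\sqrt n$, generating the MKL sample from separate samples takes at least of order $\sqrt{nD^\dagger}+D^\dagger$ additional observations per component, where $D^\dagger=D(D/\sqrt n)^s$. This can exceed $n$ by a power of $n$.

## 2 Preliminary

### 2.1 Problem Formulation

We use the model of Suzuki's minimax lower bound. The input $x=(x^{(1)},\dots,x^{(M)})$ has independent coordinates with a known common law $\tilde\Pi$ on a standard Borel space, and $\Pi=\tilde\Pi^{\otimes M}$. Each $f_m$ belongs to an RKHS $\mathcal H$ of $\tilde\Pi$-centered functions, and $f(x)=\sum_m f_m(x^{(m)})$. For $1\le p\le\infty$, the parameter set is

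$$
\mathcal F=\Big\{f:\ \big\|(\|f_m\|_{\mathcal H})_{m=1}^M\big\|_{\ell_p}\le R,\quad \max_m\|f_m\|_{\mathcal H}\le R_0\Big\}.
$$

Here $R_0$ is fixed and $R\le R_0M^{1/p}$, while $M,p,R$ may depend on $n$. Taking $R=R_0$ gives the whole ℓp-mixed-norm ball of that radius. Taking $R=R_0M^{1/p}$ gives the dense setting.

We compare two experiments. All noise variables are independent and standard normal.

- The **joint experiment** $\mathcal J_n$ consists of $n$ independent pairs $(x_i,\ f(x_i)+\epsilon_i)$.
- The **separate experiment** $\mathcal S_n$ consists of $nM$ independent pairs $(x_i^{(m)},\ f_m(x_i^{(m)})+\epsilon_i^{(m)})$, with $i\le n$ and $m\le M$.

For experiments $\mathcal E=(P_f)$ and $\mathcal G=(Q_f)$, Le Cam's deficiency is

$$
\delta(\mathcal E,\mathcal G)=\inf_\Psi\sup_{f\in\mathcal F}\mathrm{TV}(\Psi P_f,Q_f)\in[0,1].
$$

The infimum is over randomized maps $\Psi$ that do not depend on $f$. Thus $\delta(\mathcal E,\mathcal G)\to0$ means that the data of $\mathcal G$ can be generated from those of $\mathcal E$ with vanishing total variation error.

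### 2.2 Notations and Assumptions

We write $\|\cdot\|$ for the $L_2$ norm of a function or the operator norm of a matrix, and $|\cdot|$ for the Euclidean norm. The $N(0,u)$ density is $\varphi_u$. Note that $\|f\|^2=\sum_m\|f_m\|^2$.

**Assumption 1 (Spectral Assumption).** The kernel of $\mathcal H$ is bounded by one. The space has an orthonormal basis $(\sqrt{\mu_j}\phi_j)_{j\ge1}$, where the $\phi_j$ are orthonormal in $L_2(\tilde\Pi)$ and
$$c_1j^{-1/s}\le\mu_j\le c_2j^{-1/s}$$
for constants $0<s<1$ and $c_1,c_2>0$.

**Assumption 2 (Embedding Assumption).** For all $g\in\mathcal H$, we have $\|g\|_\infty\le C_1\|g\|^{1-s}\|g\|_{\mathcal H}^s$.

We use the form of this condition in Suzuki and Sugiyama (2013); the two exponents are interchanged in Suzuki (2011). After normalization, both assumptions hold for the centered periodic Sobolev space of order $1/(2s)$ with uniform inputs.

Let $g^{[L]}$ be the projection of $g$ onto the span of $\phi_1,\dots,\phi_L$. The assumptions imply

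$$
\sum_{j\le L}\phi_j(x)^2\le CL,\qquad \|g-g^{[L]}\|^2\le CL^{-1/s}\|g\|_{\mathcal H}^2,\qquad \|g-g^{[L]}\|_\infty\le\|g\|_{\mathcal H}. \tag{2}
$$

For the first bound, Assumption 2 gives $\|g\|_\infty\le C\sqrt L\|g\|$ on that span.

| Symbol | Meaning |
|---|---|
| $K=(nR^2M^{-2/p})^{s/(1+s)}$ | Effective dimension per component |
| $D=MK$ | Total effective dimension, as in (1) |
| $k\ge0$ | Number of additional observations |
| $T=\log n$ | Abbreviation used in the proofs |

**Assumption 3 (Growth Assumption).** We have $K\ge1\vee\log M$ and $D\le n/(\log n)^A$, where $A$ is a sufficiently large absolute constant.

The condition $K\ge\log M$ is also imposed by Suzuki (2011) to obtain (1). The upper bound on $D$ is slightly stronger than requiring (1) to tend to zero. Constants $c,C>0$ may depend on $s,c_1,c_2,C_1,R_0$, and all limits are as $n\to\infty$.

## 3 Sample Cost of Splitting ℓp-MKL

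**Theorem 1.** *Suppose that Assumptions 1–3 hold and $s<1/2$.*

1. *If $D=o(n^{2/3})$, then $\delta(\mathcal J_n,\mathcal S_n)\to0$.*
2. *If $k/D\to\infty$, then $\delta(\mathcal J_{n+k},\mathcal S_n)\to0$.*

*In particular, $(1+o(1))n$ observations of the sum always suffice.*

The proof is in Appendix A. The conversion is explicit and has five stages.

1. Subtract a pilot estimate, leaving a residual function with squared norm at most $\eta$, where $\eta$ is slightly larger than $D/n$.
2. Add a little noise that cancels the third and fourth cumulants of the response, and round the response randomly to a grid.
3. Among observations with the same rounded response, permute each input coordinate independently.
4. For each component, draw a fresh list of rounded responses and fill it with the permuted inputs.
5. Undo the rounding, correct the noise variance, and add the pilot estimate back.

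The third stage is what allows large $M$. Given the response, the dependence among the coordinates of one observation has divergence $O(\eta^2)$. Over the whole sample this bound is $n\eta^2$, which can be almost as large as $n$. After permutation, each grid cell contributes $O(\eta^2)$ *regardless of how many observations it contains*. Up to logarithms, only $\eta^{-1/2}$ cells are needed.

We illustrate the theorem in two settings.

- **Fixed radius.** Here $D\asymp n^{s/(1+s)}M^{1-2s/(p(1+s))}$, so the cost increases with $p$.
- **Dense truth.** Here $D\asymp Mn^{s/(1+s)}$. For cubic splines, $s=1/4$, and splitting is free when $M\ll n^{7/15}$. When $M=n^{3/4}$, a joint sample of size $n+n^{0.96}$ generates all $n^{7/4}$ separate observations.

### 3.1 Comparison with existing results

Oracle results for additive models show that a component can be estimated about as well as if the others were known (Horowitz, Klemelä and Mammen, 2006; Gregory, Mammen and Wahl, 2021). Theorem 1 reproduces the joint law of all $M$ data sets, including their independence.

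The closest work is Jirak, Meister and Rohde (2026). They prove equivalence to white noise for Hölder components of order $(1+\sqrt5)/4<\beta\le1$ and $M$ of order $n^\alpha$, where
$$\alpha<\frac{4\beta^2-2\beta-1}{16\beta^2+6\beta+1}\le\frac1{23}.$$
For pairwise independent inputs, they also obtain equivalence to independent univariate regressions. Their results are two-sided, and their white noise theorem covers dependent inputs and rougher components. Theorem 1 is one-sided and allows $M$ up to $n^{1/(1+s)}$, apart from logarithms, in the dense setting. Theorem 3 below shows that no two-sided result is possible there.

Their method truncates the components and compares the joint Gram matrix with the identity. On our class, making the squared truncation error $o(1/n)$ takes more than $D^{1+s}$ coordinates. Once $D>n^{1/(1+s)}$, the resulting Gram matrix is singular. Our construction never uses the joint Gram matrix.

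## 4 Lower bound of sample cost

Both parts of Theorem 1 are sharp in order. The results of this section hold for all $0<s<1$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold. If $D/n^{2/3}\to\infty$ and $k=o(D)$, then $\delta(\mathcal J_{n+k},\mathcal S_n)\to1$.*

One might expect the opposite conversion to be easier, since the separate experiment has $M$ times as many responses. In fact it costs more.

**Theorem 3.** *Suppose that Assumptions 1–3 hold and $D/\sqrt n\to\infty$. Put $D^\dagger=D(D/\sqrt n)^s$. If*
$$k=o\big(\sqrt{nD^\dagger}+D^\dagger\big),$$
*then $\delta(\mathcal S_{n+k},\mathcal J_n)\to1$.*

The proofs are in Appendix B. The reason for Theorem 3 is that the joint design measures certain combinations of components unusually well, and the learner can see which ones.

For $s<1/2$, two consequences follow. When $\sqrt n\ll D\ll n^{2/3}$, the joint sample is asymptotically strictly more informative than $M$ separate samples of the same size. When $D\gg n^{(2+s)/(2+2s)}$, splitting costs a factor $1+o(1)$ in sample size, while no constant factor pays for merging. In the spline example with $M=n^{3/4}$, merging needs at least of order $n^{17/16}$ observations of each component.

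## 5 Conclusion and Discussion

An MKL sample can be converted into $M$ independent single kernel samples over almost the whole range where the rate (1) tends to zero. The conversion is free below effective dimension $n^{2/3}$. Above it, the relative increase in sample size has the same order as the minimax rate.

Several questions remain. We have no upper bound matching Theorem 3, and we do not determine the limiting deficiencies at the boundaries $k\asymp D$ and $D\asymp n^{2/3}$. Our construction needs $s<1/2$, and we do not know the cost for rougher kernels. It also uses independence of the input coordinates, which is stronger than incoherence.

## Appendix A. Proof of Theorem 1

We write $a\lessapprox a'$ for $a\le CT^qa'$ with an absolute exponent $q$. Only finitely many such exponents occur, and $A$ is chosen large in terms of them. Quantities of order $\exp(-cT^2)$ are called *negligible*; they remain so when summed over the $O(n^2)$ observations. We use $\mathrm{TV}^2\le H^2\le\mathrm{KL}\le\log(1+\chi^2)$, where $H^2$ is the squared Hellinger distance.

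Fix a sequence $\eta$ with

$$
n^{-1/3}/T\le\eta\le T^{1-A},\qquad n\eta/D\to\infty. \tag{3}
$$

Put $b=n^{-1/6}/T$. Let $\mathcal L$ be the set of additive functions that satisfy, with $v_m=\|f_m\|^2$,

$$
\sum_mv_m\le\eta,\qquad \max_m v_m\le n^{-2/3},\qquad \max_m\|f_m\|_\infty\le b,\qquad \max_m\|f_m\|_{\mathcal H}\le2R_0 .
$$

We first reduce to $\mathcal L$, then collect some tools, and then construct the conversion on $\mathcal L$.

**Lemma 4.** *From either $\mathcal J_N$ or $\mathcal S_N$, with $N\ge n/4$, one can construct $\hat f$ such that $\Pr(f-\hat f\in\mathcal L)\to1$ uniformly over $\mathcal F$.*

*Proof.* We describe an update of an estimate $g$ with $\max_m\|g_m\|_{\mathcal H}\le R_0$. Let $\theta_{mj}=\langle f_m,\phi_j\rangle_{L_2}$. From a fresh batch of size $N'$, form

$$
a_{mj}=\langle g_m,\phi_j\rangle_{L_2}+\frac1{N'}\sum_iw_i\phi_j(x_i^{(m)}).
$$

Here $w_i$ is the response minus $g(x_i)$ in the joint experiment, and the $m$th response minus $g_m(x_i^{(m)})$ in the separate one. Since
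$$\mathrm E[w_i^2\mid x_i^{(m)}]\le W:=1+4R_0^2+\|f-g\|^2,$$
the vector $a_m$ is unbiased for $\theta_m$ and has covariance at most $(W/N')I$. A second batch gives an independent copy $a'_m$.

Divide the indices $j$ into dyadic blocks, stopping at the first power of two above $n^{s/(1+s)}$. Fix $m$ and a block $B$. Estimate $\theta_B$ by $Pa'_B$, where $P$ projects onto the span of $a_B$. Then

$$
|Pa'_B-\theta_B|^2\le\min\{|\theta_B|^2,|a_B-\theta_B|^2\}+|P(a'_B-\theta_B)|^2. \tag{4}
$$

The expectation is at most $\min\{|\theta_B|^2,W|B|/N'\}+W/N'$. Finally, project each estimated component in $L_2$ onto the RKHS ball of radius $R_0$. This does not increase its error. Call the result $g^+$.

Write $r_m=\|f_m\|_{\mathcal H}$. We have $|\theta_B|^2\le Cr_m^2|B|^{-1/s}$ and

$$
\sum_{l\ge0}\min\{r_m^22^{-l/s},2^l/n\}\le Cn^{-1/(1+s)}r_m^{2s/(1+s)}.
$$

The omitted tail obeys the same bound, because $r_m\le R_0$. Hölder's inequality over $m$ gives

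$$
\mathrm E\big[\|g^+-f\|^2\mid g\big]\le CW\,\frac{D+MT}{N'}. \tag{5}
$$

Start from $g=0$, whose squared error is at most $R_0^2n$. Use half of the data for $\lceil T\rceil$ updates with $N'\asymp n/T$. The coefficient of $W$ in (5) is $O(T^2D/n)=o(1)$, so afterwards $\mathrm EW\le C$. Use the other half for one more update, and call the result $\hat f$. Then
$$\mathrm E\|\hat f-f\|^2\le C(D+MT)/n=o(\eta).$$
Here $MT\le2D$ if $M\ge\sqrt n$, and $MT/n\le T/\sqrt n=o(\eta)$ otherwise.

It remains to bound individual components. In the last update, Rosenthal's inequality gives $\mathrm E[w_i^{2q}\mid g]\le C_qW^q$ for each integer $q\ge1$. The Marcinkiewicz–Zygmund inequality in Hilbert space and (2) then give
$$\mathrm E\big[|a_m-\theta_m|^{2q}\mid g\big]\le C_q\big(Wn^{-1/(1+s)}\big)^q$$
on the retained indices. Also $\Pr(W>T)\to0$. By (4), Markov's inequality with large $q$, and a union bound, for every fixed $\gamma>0$,
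$$\max_m\|\hat f_m-f_m\|^2\le n^{-1/(1+s)+\gamma}$$
with probability tending to one. Assumption 2 then bounds the supremum norms by $Cn^{-(1-s)/(2+2s)+\gamma}$. Since $s<1/2$, a small $\gamma$ gives the remaining conditions of $\mathcal L$. ∎

For a pair $(X,Y)$, write $I_{\chi^2}(X;Y)=\chi^2(P_{XY}\|P_X\otimes P_Y)$.

**Proposition 5 (Bai and Hsing, 2005; Jiao, Wu and Xu, 2025, Theorem 1).** *Take $N$ independent copies of $(X,Y)$ and permute the $X$ list uniformly at random. If $I_{\chi^2}(X;Y)<1$, the mutual information between the two lists is at most $-\log(1-I_{\chi^2}(X;Y))$, for every $N$.*

The cited theorem identifies $1+\chi^2$ between the two lists with the $N$th coefficient of $(1-z)^{-1}\prod_{j\ge1}(1-z\lambda_j^2)^{-1}$, where $\sum_j\lambda_j^2=I_{\chi^2}(X;Y)$. This coefficient is at most $\prod_j(1-\lambda_j^2)^{-1}\le(1-I_{\chi^2})^{-1}$, which gives the stated form.

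The second part of the next lemma is related to shuffling bounds of Axelrod et al. (2024) and Han and Niles-Weed (2024).

**Lemma 6.**

*(a) Suppose that $I_m:=I_{\chi^2}(X^{(m)};X^{(-m)})\le1/2$ for every $m$, where $X^{(-m)}$ denotes the other coordinates. Take $N$ independent copies of $X$ and permute each coordinate list independently. The KL divergence of the result from the product of its $NM$ marginals is at most $2\sum_mI_m$.*

*(b) Let $X_i\sim P_i$ be independent and put $a_i=\chi^2(P_i\|Q)^{1/2}$. The KL divergence of a uniform permutation of $(X_1,\dots,X_N)$ from $Q^{\otimes N}$ is at most $(\sum_ia_i)^2/N$.*

*Proof.* (a) By the chain rule, the divergence is the sum over $m$ of the mutual information between list $m$ and the preceding lists. Those lists are a randomized function of $(X_i^{(-m)})_{i\le N}$. Apply data processing and Proposition 5.

(b) Let $h_i=dP_i/dQ-1$ and $\bar a=\sum_i a_i/N$. The density of the permuted list is
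$$\sum_{S\subset\{1,\dots,N\}}\mathrm E_\pi\prod_{i\in S}h_{\pi(i)}(x_i).$$
These terms are orthogonal in $L_2(Q^{\otimes N})$. The term for $S$ has norm at most $\mathrm E_\pi\prod_{i\in S}a_{\pi(i)}\le\bar a^{|S|}$, by Maclaurin's inequality. Hence $1+\chi^2\le(1+\bar a^2)^N$. ∎

Let $\kappa_j(S)$ denote the $j$th cumulant of $S$.

**Lemma 7.** *Let $S$ be a finite sum of independent centered variables bounded by $2n^{-1/6}$, with $\operatorname{Var}S\le2\eta$. Then $\mathrm E[S^2e^{2T|S|}]\le C\eta$.*

*Suppose also that $1\le u\le V\le\min\{2,u+2\eta\}$. Let $r$ be the density of $S+N(0,u)$ divided by $\varphi_V$. On $[-2T,2T]$,*
$$|r-1|+|r'|\lessapprox\Delta+e^{-T^2/4},$$
*where $\Delta=|u+\kappa_2(S)-V|+|\kappa_3(S)|+|\kappa_4(S)|+n^{-1/2}\operatorname{Var}S$.*

*Proof.* Let $\psi(\lambda)=\log\mathrm Ee^{\lambda S}$. For real $|\lambda|\le4T$, tilting changes the law of each summand by a bounded factor. Thus $\psi''\le C\eta$, $|\psi'|\le CT\eta$ and $\psi\le C$. The first claim follows from $\mathrm E[S^2e^{\lambda S}]=e^\psi(\psi''+\psi'^2)$.

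A centered variable with variance $v$ and bound $b'$ has an analytic log moment generating function of modulus at most $Cv/b'^2$ on the disc $|\lambda|\le1/(2b')$. Apply Cauchy's estimate to each summand. For complex $|\lambda|\le4T$, this gives
$$\psi(\lambda)=\sum_{j=2}^4\kappa_j(S)\lambda^j/j!+O(T^5n^{-1/2}\operatorname{Var}S).$$
Since $\Delta\le C\eta$, the function $G(\lambda)=e^{(u-V)\lambda^2/2}\,\mathrm Ee^{\lambda S}$ satisfies $|G-1|\lessapprox\Delta$ on this disc.

Laplace inversion along $\operatorname{Re}\lambda=t/V$ gives
$$r(t)=\mathrm E\,G(t/V+\mathrm iU),\qquad U\sim N(0,1/V).$$
The right side is entire in $t$. For complex $|t|\le3T$, the integrand has modulus at most $Ce^{2\eta U^2}$, so the event $|U|>T$ contributes $O(e^{-T^2/4})$. This bounds $r-1$ on that disc, and Cauchy's estimate bounds $r'$. ∎

We now construct the main part of the conversion. For $f\in\mathcal L$, the cumulants $(\kappa_2,\kappa_3,\kappa_4)$ of $f(x)$ belong to
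$$\mathcal B=[0,\eta]\times[-b\eta,b\eta]\times[-3b^2\eta,3b^2\eta].$$
Let $\mathcal S'_N$ be the separate experiment with noise variance $1+4\eta-v_m$ in component $m$.

**Lemma 8.** *For $1\le N\le n$ and $\hat\kappa\in\mathcal B$, there is a randomized map from $\mathcal J_N$ to $\mathcal S'_N$ whose error satisfies, for all $f\in\mathcal L$,*
$$\mathrm{TV}^2\lessapprox\sqrt\eta+\eta N\omega^2,\qquad \omega=\max_j|\hat\kappa_j-\kappa_j|.$$

*Proof.* *Step 1: cancelling cumulants.* Put $N_0=\lceil\eta n^{1/3}\rceil$ and $\beta=\sqrt{\eta/N_0}$. By (3), $\beta\le n^{-1/6}$ and $b/\beta\to0$.

The law with mass $1/2$ at $0$, mass $1/6$ at each of $\pm1$, and mass $1/12$ at each of $\pm2$ has the first four standard normal moments. The Vandermonde matrix is invertible, so perturbing these masses gives mean zero, variance one, and any sufficiently small third and fourth cumulants. Choose these to be $-\hat\kappa_3/(\eta\beta)$ and $-\hat\kappa_4/(\eta\beta^2)$, both of which tend to zero. Let $\zeta$ be $\beta$ times a sum of $N_0$ independent such variables. Its second, third and fourth cumulants are $\eta,-\hat\kappa_3,-\hat\kappa_4$.

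Add independent copies of $\zeta+N(0,\eta-\hat\kappa_2)$ to the responses, obtaining $y'_i$.

*Step 2: rounding.* Put $h=\sqrt\eta/T$. Replace $y'_i$ by a label $t\in h\mathbb Z$, drawn with probability proportional to $\varphi_\eta(t-y'_i)$. This rounding is standard in lattice sampling (Peikert, 2010). Poisson summation gives

$$
h\sum_{t\in h\mathbb Z}\varphi_u(t-a)=1+O(e^{-T^2})\qquad(u\ge\eta/2,\ a\in\mathbb R). \tag{6}
$$

By a Chernoff bound, the label lies in $\Lambda=h\mathbb Z\cap[-T,T]$ except with negligible probability. Note that $|\Lambda|\lessapprox\eta^{-1/2}$.

Set $u=1+2\eta-\hat\kappa_2$ and $V=1+3\eta$. Up to negligible error, the pairs $(x,t)$ are independent with law proportional to

$$
\mathrm E_\zeta\,\varphi_u(t-f(x)-\zeta)\,\Pi(dx),\qquad t\in\Lambda. \tag{7}
$$

We work under (7). Let $\pi$ be the law of $t$, let $P_t$ be the conditional law of $x$, and let $P_{t,m}$ be its $m$th marginal. Put $\bar\omega=\omega+n^{-1/2}$, and note that $\bar\omega\le2\eta$.

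Apply Lemma 7 to $S_m=\zeta+\sum_{l\ne m}f_l$. Here $\Delta\le C\bar\omega$, because $v_m\le n^{-1/2}$. If $r_m$ is the resulting density ratio, then

$$
\frac{dP_{t,m}}{d\tilde\Pi}\propto\exp\Big(\frac{tf_m-f_m^2/2}V+g_{t,m}\Big),\qquad |g_{t,m}|\lessapprox\bar\omega|f_m|, \tag{8}
$$

where $g_{t,m}=\log r_m(t-f_m)-\log r_m(t)$. Let $\pi'$ be the law on $\Lambda$ proportional to $\varphi_V$. Applying Lemma 7 to $\zeta+f$ gives

$$
\max_t|\pi_t/\pi'_t-1|\lessapprox\bar\omega. \tag{9}
$$

We will use an elementary bound. If $q\propto e^g$ and $q'\propto e^{g'}$ are densities with respect to $\tilde\Pi$, and $|g|,|g'|\le B$, then

$$
q,q'\ge e^{-2B},\qquad\|q-q'\|\le2e^{4B}\|g-g'\|. \tag{10}
$$

*Step 3: decoupling.* Among observations with the same label, permute each input coordinate independently.

To bound the remaining dependence, fix $t$ and retain $\zeta$ as a latent variable in (7). Given $\zeta$ and the other coordinates, $x^{(m)}$ has density
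$$q_{S_m}\propto\exp\big(\{(t-S_m)f_m-f_m^2/2\}/u\big).$$
Its marginal density $\bar q=\mathrm E[q_{S_m}\mid t]$ is bounded below by a constant, by (8). Data processing and (10) give, under $P_t$,

$$
I_{\chi^2}(x^{(m)};x^{(-m)})\le C\,\mathrm E\big[\|q_{S_m}-\bar q\|^2\mid t\big]\le C\,\mathrm E\big[\|q_{S_m}-q_0\|^2\mid t\big]\le Cv_m\mathrm E\big[S_m^2e^{|S_m|}\mid t\big].
$$

Put $F=f+\zeta$. The conditional density of $(x,\zeta)$ relative to its original product law is proportional to $e^{(tF-F^2/2)/u}$. Its normalizer is at least $e^{-\eta}$ by Jensen's inequality, so this density is at most $Ce^{T|S_m|}$. Lemma 7 now bounds the last display by $Cv_m\eta$.

Condition on the labels and apply Lemma 6(a) in each cell. At a total KL cost of
$$C|\Lambda|\eta^2\lessapprox\eta^{3/2},$$
we may assume that all permuted entries are independent with laws $P_{t,m}$.

*Step 4: fresh labels.* The components still share the label counts $N_t$. For each $m$, independently draw $N$ new labels from $\pi'$, with counts $N'_t$. Fill the slots labelled $t$ with entries of coordinate $m$ from the old cell $t$, as far as they last. Fill the remaining slots with the leftover entries in a fixed order. Then permute within each new cell.

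Our target is the law $Q_m$ proportional to $\varphi_{V-v_m}(t-f_m(x))\tilde\Pi(dx)$ for $t\in\Lambda$. Let $Q_{t,m}$ be its conditional law given $t$. By (8) and (10),
$$\chi^2(P_{t',m}\|Q_{t,m})^{1/2}\lessapprox\sqrt{v_m}\,\big(\bar\omega+\mathbf 1\{t'\ne t\}\big).$$
Given all old and new labels, different new cells contain disjoint sets of independent entries. Cell $t$ has $(N'_t-N_t)_+$ entries from other cells. By Lemma 6(b), the conditional KL divergence for component $m$ is

$$
\lessapprox v_m\Big(N\bar\omega^2+\sum_{t:N'_t>0}\frac{(N'_t-N_t)_+^2}{N'_t}\Big). \tag{11}
$$

Each summand is at most $4(\sqrt{N'_t}-\sqrt{N_t})^2$. A binomial variable $Z$ satisfies $\mathrm E(\sqrt Z-\sqrt{\mathrm EZ})^2\le1$. By (9), the expected sum is therefore at most
$$C|\Lambda|+CN\sum_t\big(\sqrt{\pi_t}-\sqrt{\pi'_t}\big)^2\lessapprox\eta^{-1/2}+N\bar\omega^2.$$
Summing (11) over $m$ gives an expected divergence $\lessapprox\sqrt\eta+\eta N\omega^2$.

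We must also compare $\pi'$ with the label marginal of $Q_m$. Apply Lemma 7 with $S=f_m$ and Gaussian variance $V-v_m$. Then $\Delta\le Cn^{-1/6}v_m$. Up to a negligible term, the total KL cost is
$$\lessapprox N\sum_mn^{-1/3}v_m^2\le\eta.$$
Thus the output is within the claimed distance of $\bigotimes_mQ_m^{\otimes N}$.

*Step 5: undoing the rounding.* Add independent $N(0,\eta)$ noise to each new label. We have
$$\varphi_{V-v_m}(t-f_m)\,\varphi_\eta(y-t)=\varphi_{V-v_m+\eta}(y-f_m)\,\varphi_{u'}(t-a)$$
for some $u'\ge\eta/2$ and $a$ not depending on $t$. Restoring the labels outside $\Lambda$ has negligible cost. Summing over $t$ with (6) therefore shows that this step takes $\bigotimes_m Q_m^{\otimes N}$ to $\mathcal S'_N$ up to negligible error. ∎

The noise variance in $\mathcal S'_N$ depends on the unknown $v_m$. The next lemma lets us remove this dependence.

**Lemma 9.** *Let $Y\sim N(\mu,I_d)$ and $Y'=\chi_dY/|Y|$, where $\chi_d$ is an independent chi variable. Then*
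$$\mathrm{KL}(Y\|Y')\le|\mu|^2(2+|\mu|^2)/(2d).$$

*Proof.* The divergence equals $|\mu|^2/2$ minus the divergence of $Y/|Y|$ from the uniform law on the sphere. A uniform direction $U$ satisfies $\mathrm Ee^{\langle a,U\rangle}\le e^{|a|^2/(2d)}$. By the variational formula for KL, the latter divergence is at least $\frac d2\big|\mathrm E[Y/|Y|]\big|^2$.

The noncentral chi-square identity (Judge and Bock, 1978) states that
$$\mathrm E[Y/|Y|]=\mu\,\mathrm E\big[\chi^2_{d+2}(|\mu|^2)^{-1/2}\big].$$
By Jensen's inequality, the last expectation is at least $(d+2+|\mu|^2)^{-1/2}$. The claim follows. ∎

**Proposition 10.** *Let $n/4\le N\le n$. There is a randomized map from $\mathcal J_N$ to the separate experiment of size $N$ with noise variance $\sigma^2=1+4\eta$, whose total variation error is $\lessapprox\eta^{1/4}$ uniformly over $\mathcal L$.*

*Proof.* The response $y$ has bounded eighth moment, and
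$$\kappa_2=\mathrm Ey^2-1,\qquad\kappa_3=\mathrm Ey^3,\qquad\kappa_4=\mathrm Ey^4-3(1+\kappa_2)^2.$$
Estimate these in order from $\lceil N/2\rceil$ observations, clipping each estimate to its range in $\mathcal B$. Then $\mathrm E\omega^2\le C/N$. Apply Lemma 8 to the other $\lfloor N/2\rfloor$ observations.

The target in Lemma 8 does not depend on $\hat\kappa$. Hence, up to total variation $\lessapprox\eta^{1/4}$, the output has the target law and is independent of the observations used for estimation. Repeat the procedure on those observations. When only one remains, take $\hat\kappa=0$. After $O(T)$ rounds we have generated $\mathcal S'_N$ with error $\lessapprox\eta^{1/4}$.

Now fix $m$ and condition on its inputs. Let $L=\lceil\sqrt n\rceil$, and let $\mathcal V\subset\mathbb R^N$ be the span of the evaluation vectors of $\phi_1,\dots,\phi_L$. Keep the projection of the response vector onto $\mathcal V$. Replace its projection $Y$ onto $\mathcal V^\perp$ by $\sigma\chi_dY/|Y|$, where $d=\dim\mathcal V^\perp\ge N/2$.

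On $\mathcal V$, the variance discrepancy costs at most $CLv_m^2\le Cv_m$ in squared Hellinger distance. On $\mathcal V^\perp$, put $\mu=\mathrm EY$. Apply Lemma 9 to $Y/\sqrt{\sigma^2-v_m}$ and then compare Gaussian means. The cost is at most
$$C(|\mu|^2+|\mu|^4)/N+C|\mu|^2v_m^2.$$

With $g=f_m-f_m^{[L]}$, we have $|\mu|^2\le\sum_ig(x_i^{(m)})^2$. By (2), $\|g\|^2\le\min\{v_m,C/n\}$ and $\|g\|_\infty\le2R_0$. Averaging over the inputs gives $\mathrm E(|\mu|^2+|\mu|^4)\le CN\|g\|^2$. Thus component $m$ costs at most $Cv_m$, and the sum of these costs is at most $C\eta$. ∎

**Lemma 11.** *Let $n/4\le N\le n$ and $\ell=\lceil16\eta n\rceil$. Uniformly over $\mathcal L$, separate samples of size $N+\ell$ with noise variance $\sigma^2=1+4\eta$ generate $\mathcal S_N$ with error $o(1)$.*

*Proof.* Fix $m$ and put $L=\lfloor\ell/T^2\rfloor$. Let $X_1,X_2$ be the evaluation matrices of $\phi_1,\dots,\phi_L$ at the first $N$ and last $\ell$ inputs. Let $y_1,y_2$ be the corresponding responses.

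For $N'$ independent copies of $\Phi\in\mathbb R^L$ with $\mathrm E\Phi\Phi^\top=I$ and $|\Phi|^2\le CL$, the matrix Bernstein inequality (Tropp, 2012) gives

$$
\Pr\Big(\Big\|\frac1{N'}\sum_i\Phi_i\Phi_i^\top-I\Big\|>z\Big)\le2L\exp\big(-cN'\min\{z,z^2\}/L\big). \tag{12}
$$

Thus $X_1^\top X_1\preceq2nI$ and $X_2^\top X_2\succeq(\ell/2)I$ except with negligible probability. On this event, $B=X_1(X_2^\top X_2)^{-1}X_2^\top$ satisfies $\|B\|^2\le4n/\ell\le1/(4\eta)$.

Add independent Gaussian noise to $By_2$ to make its covariance $\sigma^2I/(4\eta)$, and call the result $y'_1$. Output
$$(y_1+4\eta y'_1)/\sigma^2$$
with the first $N$ inputs. Its conditional covariance is exactly $I$. Its mean differs from the desired one by $4\eta(Bg_2-g_1)/\sigma^2$, where $g_1,g_2$ are the evaluation vectors of $f_m-f_m^{[L]}$.

By (2) and $s<1/2$, the expected KL divergence on this event, summed over $m$, is at most
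$$CM\eta^2nL^{-2}\le CT^4M/n\to0.$$
∎

**Proof of Theorem 1.** In case 1, choose $\eta=o(n^{-1/3})$ satisfying (3), and put $\ell=0$. Apply Proposition 10 and divide the responses by $\sigma$. The noise now has variance one. The change in the means costs $O(n\eta^3)=o(1)$ in KL divergence.

In case 2, by passing to subsequences and using case 1, we may assume $D\ge cn^{2/3}$. Take
$$\eta=\min\{k/(40n),\,TD/n\},\qquad\ell=\lceil16\eta n\rceil.$$
For large $n$, condition (3) holds, $2\ell\le k$, and $\ell=o(n)$. Combine Proposition 10 with Lemma 11.

In either case, for $N\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$ we have a map from $\mathcal J_{N+\ell}$ to $\mathcal S_N$ with error $o(1)$ uniformly over $\mathcal L$. We pass to $\mathcal F$ by two-stage localization, as in Nussbaum (1996).

Split the joint sample into parts of sizes $\lfloor n/2\rfloor+\ell$ and $\lceil n/2\rceil+\ell$. Compute $\hat f$ from the first part by Lemma 4. Subtract $\hat f$ from the responses in the second part, apply the map, and add $\hat f_m$ to the responses of the $m$th output. Up to error $o(1)$, we now hold the first joint sample and an independent copy of $\mathcal S_{\lceil n/2\rceil}$.

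Compute a new pilot estimate from this separate sample, and use it to convert the first part in the same way. The two outputs together form $\mathcal S_n$ up to error $o(1)$. ∎

## Appendix B. Proof of Theorems 2 and 3 (lower bounds)

We compare Bayes risks, as in Brown and Zhang (1998). For any prior and decision problem, $\delta(\mathcal E,\mathcal G)$ is at least the best success probability in $\mathcal G$ minus that in $\mathcal E$.

In both theorems $D\gg\sqrt n$ and $K\le Cn^{s/(1+s)}$, so $M\ge n^c$ eventually. For an integer $K'\ge K$, set
$$d=MK',\qquad\tau=c_0(K/K')^{1+1/s},\qquad c_0=\min\{1,c_1/10\}.$$
Let $f_m=\sum_{j\le K'}\theta_{mj}\phi_j$, with $\theta\sim N(0,\tau I_d/n)$. Since $\Pr(\chi^2_{K'}>10K')\le e^{-2K'}$, with probability at least $1-1/M$ all components satisfy
$$\|f_m\|_{\mathcal H}^2\le K^{1+1/s}/n=R^2M^{-2/p}.$$
Conditioning the prior on $\mathcal F$ therefore changes success probabilities by $o(1)$, and we may work with the Gaussian prior.

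Let $\Phi=(\phi_j(x^{(m)}))_{m\le M,\,j\le K'}$. Then $\mathrm E\Phi\Phi^\top=I$ and $|\Phi|^2\le Cd$. For a sample of size $N$, put
$$\Xi=N^{-1}\sum_i\Phi_i\Phi_i^\top-I,$$
and let $\Xi_0$ be its block diagonal part, with one block per component. The posterior in $\mathcal J_N$ is Gaussian with covariance
$$\Gamma=\big(nI/\tau+N(I+\Xi)\big)^{-1}.$$
In $\mathcal S_N$, replace $\Xi$ by $\Xi_0$. By Anderson's inequality, for any projection $P$ and any $z$, the posterior mean maximizes the posterior probability of $|P(\hat\theta-\theta)|\le z$.

**Lemma 12.** *As $d,N\to\infty$, we have $d^2/(2N)\le\operatorname{tr}\Xi^2\le Cd^2/N$ with probability tending to one. Moreover,*
$$\operatorname{tr}\Xi=\operatorname{tr}\Xi_0=O_p\Big(\frac d{\sqrt N}\Big),\qquad\mathrm E\operatorname{tr}\Xi_0^2\le\frac{Cd^2}{MN},\qquad\mathrm E\operatorname{tr}\Xi^4\le C\Big(\frac{d^4}{N^3}+\frac{d^3}{N^2}\Big).$$

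*Proof.* Put $Z_i=\Phi_i\Phi_i^\top-I$. The variables $\operatorname{tr}Z_i^2$ are bounded by $Cd^2$ and have mean at least $d^2-d$. The variables $\operatorname{tr}Z_iZ_j$, for $i<j$, are centered and uncorrelated. Their second moments are at most $\mathrm E\langle\Phi_1,\Phi_2\rangle^4\le Cd^3$. Chebyshev's inequality gives the first assertion.

The bounds on $\operatorname{tr}\Xi$ and $\operatorname{tr}\Xi_0^2$ are direct second moment calculations using (2). Finally, $\mathrm EZ_1^2\preceq CdI$ and $|\operatorname{tr}(Z_1Z_2)^2|\le\operatorname{tr}Z_1^2Z_2^2$. Hence
$$\mathrm E\operatorname{tr}\Big(\sum_iZ_i\Big)^4\le N\,\mathrm E\operatorname{tr}Z_1^4+3N^2\operatorname{tr}(\mathrm EZ_1^2)^2\le C(Nd^4+N^2d^3).$$
∎

**Proof of Theorem 2.** Take $K'=\lceil K\rceil$, so that $d\asymp D$ and $a:=1+1/\tau\asymp1$. In either experiment, write $n\Gamma=(aI+F)^{-1}$. If $e_j\ge-1$ are the eigenvalues of $F$, then

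$$
\operatorname{tr}(n\Gamma)=\frac da-\frac{\operatorname{tr}F}{a^2}+\sum_j\frac{e_j^2}{a^2(a+e_j)}. \tag{13}
$$

In $\mathcal S_n$, we have $F=\Xi_0$. Lemma 12 shows that (13) equals $d/a+o_p(d^2/n)$.

In $\mathcal J_{n+k}$, we have $F=(1+k/n)\Xi+(k/n)I$. Since $k=o(d)$, its trace is $o_p(d^2/n)$. With probability tending to one, $\operatorname{tr}F^2\ge d^2/(4n)$ by Lemma 12, and $\|F\|\le1$ by (12) and Assumption 3. Thus (13) is at least $d/a+2c_*d^2/n$ for some constant $c_*>0$.

Declare an estimate successful if
$$n|\hat\theta-\theta|^2\le d/a+c_*d^2/n.$$
For the posterior mean, the left side has conditional mean (13) and conditional variance at most $2d$. Since $d\gg n^{2/3}$, we have $\sqrt d=o(d^2/n)$. The best success probability therefore tends to one in $\mathcal S_n$ and to zero in $\mathcal J_{n+k}$. ∎

**Proof of Theorem 3.** Since $D^\dagger/D\to\infty$, we can choose $K'\ge K$ so that $d=o(D^\dagger)$ and still $k=o(\sqrt{nd}+d)$. Put
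$$\lambda=\sqrt{d/n}+d/n,\qquad q=\min\{d,n\}.$$
Then $\tau\lambda\le3$, because $\tau\le1$ and $\tau d\le D\le n$. Also

$$
\tau\lambda\sqrt q\asymp\tau d/\sqrt n=c_0(D^\dagger/d)^{1/s}\to\infty. \tag{14}
$$

Consider first $\mathcal S_{n+k}$. Apply (12) to each block and take a union bound. With probability tending to one, $(n+k)(I+\Xi_0)\preceq n(1+\gamma)I$, where
$$n\gamma=k+C\sqrt{(n+k)K'T}+CK'T.$$
Since $K'T=o(d)$, we have $\gamma=o(\lambda)$. On this event,
$$\Gamma\succeq vI,\qquad v=\frac{\tau/n}{1+\tau+\tau\gamma}.$$

Now consider $\mathcal J_n$, and fix $\varepsilon>0$. Lemma 12 gives $\operatorname{tr}\Xi^2\asymp q\lambda^2$ with probability tending to one, as well as $\operatorname{tr}\Xi^4=O_p(q\lambda^4)$ and $\operatorname{tr}\Xi=o_p(q\lambda)$. Hölder's inequality gives
$$\operatorname{tr}|\Xi|\ge(\operatorname{tr}\Xi^2)^{3/2}(\operatorname{tr}\Xi^4)^{-1/2}.$$
Hence, for some $c'=c'(\varepsilon)>0$ and all large $n$, the positive eigenvalues of $\Xi$ sum to at least $2c'q\lambda$ with probability at least $1-\varepsilon$.

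There are at most $q$ positive eigenvalues, because $I+\Xi$ has rank at most $q$. Those exceeding $c'\lambda$ therefore sum to at least $c'q\lambda$. By Cauchy–Schwarz, there are at least $r=\lceil c''q\rceil$ of them, for some $c''=c''(\varepsilon)>0$. On the span of $r$ corresponding eigenvectors,
$$\Gamma\preceq v'I,\qquad v'=\frac{\tau/n}{1+\tau+c'\tau\lambda}.$$

Ask the learner for a rank $r$ orthogonal projection $P$ and an estimate $\hat\theta$. Declare success if
$$|P(\hat\theta-\theta)|^2\le r(v+v')/2.$$
Since $\gamma=o(\lambda)$ and $\tau\lambda\le3$, relation (14) gives $\sqrt r\,(1-v'/v)\to\infty$. In $\mathcal J_n$, the success probability is at least
$$\Pr\{v'\chi_r^2\le r(v+v')/2\}-\varepsilon-o(1)=1-\varepsilon-o(1).$$
In $\mathcal S_{n+k}$, Anderson's inequality bounds the success probability of every rule by
$$\Pr\{v\chi_r^2\le r(v+v')/2\}+o(1)=o(1).$$
Since $\varepsilon$ is arbitrary, the deficiency tends to one. ∎
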